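\documentclass[11pt, oneside]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage{hyperref}

\newcommand\Ex{{\mathbb E}}
\newcommand\Prob{{\mathbb P}}
\newcommand\R{{\mathbb R}}
\newcommand\W{{\mathbb W}}
\newcommand\cL{{\mathcal L}}
\newcommand\cS{{\mathcal S}}
\newcommand\cx{\le_{\rm cx}}
\newcommand\st{\le_{\rm st}}
\newcommand\TW{{\rm TW}}
\newcommand\bra[1]{\langle #1 \rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A comparison of beta Laguerre processes\\ with their high temperature limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the beta Laguerre process with $N$ particles, inverse temperature $\beta = 2c/N$ and Laguerre parameter $\alpha + \beta/2$, where $c>0$ and $\alpha > 1/2$. As $N \to \infty$, its empirical measure is known to follow a deterministic flow $\mu_t$. We show that this flow, started from the initial empirical measure, bounds the system for every finite $N$. The mean empirical measure lies below $\mu_t$ in the convex order. The largest particle is stochastically smaller than a Dirichlet mean of the top $1/N$ of $\mu_t$, and the smallest particle obeys the mirror bound. In equilibrium, for each fixed $N$, the bound on the largest particle is asymptotically exact in the upper tail. These results come from an inequality of Slepian type between the systems with $N$ and $MN$ particles and the same $\alpha$ and $c$, for integers $M \ge 1$.
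\end{abstract}

\section{Introduction}

Fix $\alpha > 1/2$ and $c > 0$. For $N \ge 1$, put $\theta = \beta/2 = c/N$, and let particles $0 \le \lambda_1 \le \dots \le \lambda_N$ move according to
\begin{equation}\label{SDE}
	d\lambda_i = \sqrt{2\lambda_i}\, db_i + (\alpha + \theta - \lambda_i)\, dt + \theta \sum_{j : j \ne i} \frac{2\lambda_i}{\lambda_i - \lambda_j}\, dt, \quad i = 1, \dots, N,
\end{equation}
with independent Brownian motions $b_i$. We write $\lambda^{(N)}$ for the solution when the size matters. This is the beta Laguerre process studied by Trinh and Trinh \cite{TT}, with their $\alpha$ replaced by $\alpha + \theta$. The shift disappears as $N \to \infty$, and it makes the expected center of mass evolve in the same way for all $N$. The equilibrium is the beta Laguerre ensemble ($\beta$LE), whose density is proportional to
\begin{equation}\label{BLE}
	\prod_{i<j} |\lambda_j - \lambda_i|^{\beta} \prod_{l=1}^N \lambda_l^{\alpha + \theta - 1} e^{-\lambda_l}.
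\end{equation}

Let $\mu_t^{(N)} = N^{-1}\sum_i \delta_{\lambda_i(t)}$, and write $\bra{\mu, f} = \int f d\mu$. Suppose that the moments of $\mu_0^{(N)}$ converge to those of a measure $\mu_0$ with a finite exponential moment. By the moment method of \cite{TT}, $\mu_t^{(N)}$ then converges to the unique probability measure $\mu_t$ whose moments solve
\begin{equation}\label{ODE}
	m_k' = k \Big( - m_k + (\alpha + k - 1) m_{k-1} + c \sum_{i=0}^{k-1} m_i m_{k-1-i} \Big), \quad m_k(0) = \bra{\mu_0, x^k}.
\end{equation}
We call $(\mu_t)$ the \emph{high temperature flow} started from $\mu_0$. Its fixed point is the associated Laguerre measure $\nu_{\alpha, c}$ of \cite{Allez, TT-global}. Fluctuations around the limit were studied in \cite{NTT-CLT}, and its Markov--Krein transform was identified in \cite{NTT-MK}.

Any pair $(N, \beta)$ determines a value $c = \beta N/2$, and hence a flow. We ask whether the finite system always lies on one side of that flow. There is a hint in the It\^o formula of \cite[Subsect.~3.2]{TT}. With our shift, the drift of $\bra{\mu_t^{(N)}, f}$ differs from its limiting form by $-\frac cN \bra{\mu_t^{(N)}, x f''}$, which has a sign when $f$ is convex. This does not settle the question, since the equation is nonlinear and the noise also affects expectations at order $1/N$. We show that the answer is yes, and that the flow even controls the extreme particles.

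To state the result, cut a probability measure $\mu$ on $\R_{\ge 0}$ with finite mean into $N$ consecutive pieces of mass $1/N$. Let $Q_\mu$ be its quantile function and $I_j = (\frac{j-1}N, \frac jN)$. Let $\xi(\mu) = (\xi_1(\mu), \dots, \xi_N(\mu))$ have \emph{independent} coordinates, with laws given by
\begin{equation}\label{MK}
	\Ex \big[ (z + \xi_j(\mu))^{-\theta} \big] = \exp \Big( -c \int_{I_j} \log (z + Q_\mu(v))\, dv \Big), \quad z > 0.
\end{equation}
Thus $\xi_j(\mu)$ is the mean of a Dirichlet process based on the $j$th piece (see Subsect.~\ref{subsec:Dirichlet}). If $\mu$ is the empirical measure of $N$ points, then $\xi(\mu)$ is the ordered list of these points.

Call a $C^2$ function $U$ on $\R^N$ \emph{$\theta$-supermodular} if, on $\R_{\ge 0}^N$, it is symmetric, its derivatives of order at most two have polynomial growth, and
\begin{equation}\label{D}
	D_{ij} U := \partial_i \partial_j U - \theta\, \frac{\partial_i U - \partial_j U}{x_i - x_j} \ge 0, \quad i \ne j.
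\end{equation}
We write $\mu \cx \mu'$ if $\bra{\mu, f} \le \bra{\mu', f}$ for all convex $f$, and $X \st Y$ if $\Prob(X > x) \le \Prob(Y > x)$ for all $x$.

\begin{theorem}\label{thm:limit}
Let $\alpha > 1/2$, $c > 0$ and $N \ge 1$. Let $\mu_0$ be a probability measure on $\R_{\ge 0}$ with a finite exponential moment, and start \eqref{SDE} from the law of $\xi(\mu_0)$. Then for every $t \ge 0$ and every $\theta$-supermodular $U$,
\begin{equation}\label{main}
	\Ex\, U(\lambda(t)) \ge \Ex\, U(\xi(\mu_t)).
\end{equation}
In particular,
\begin{equation}\label{three}
	\Ex \mu_t^{(N)} \cx \mu_t, \qquad \lambda_N(t) \st \xi_N(\mu_t), \qquad \xi_1(\mu_t) \st \lambda_1(t).
\end{equation}
\end{theorem}

Every deterministic initial configuration is covered, by taking $\mu_0 = \mu_0^{(N)}$. Every $\beta > 0$ is covered as well, provided that the Laguerre parameter $\alpha + \theta$ exceeds $(1+\beta)/2$. Equality holds in \eqref{main} for $U = \prod_i (z + x_i)^{-\theta}$, $z > 0$, because then $D_{ij}U = 0$. For $\mu_0 = \mu_0^{(N)}$, the convex order also gives the exact value of the Zolotarev distance between $\Ex\mu_t^{(N)}$ and $\mu_t$ (Corollary~\ref{cor:distance}).

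The approach to the limit is monotone along multiples of $N$.

\begin{theorem}\label{thm:finite}
Let $\alpha > 1/2$, $c > 0$, and let $n$ be a multiple of $N$. Start $\lambda^{(N)}$ and $\lambda^{(n)}$ from the same deterministic empirical measure.
\begin{itemize}
\item[\rm(i)] For every $t \ge 0$, we have $\Ex \mu_t^{(N)} \cx \Ex \mu_t^{(n)}$.
\item[\rm(ii)] For every continuous function $h$ on $[0,T]$,
\begin{align*}
	\Prob \big( \lambda_N^{(N)}(t) \le h(t) \text{ for all } t \le T \big) &\ge \Prob \big( \lambda_n^{(n)}(t) \le h(t) \text{ for all } t \le T \big), \\
	\Prob \big( \lambda_1^{(N)}(t) \ge h(t) \text{ for all } t \le T \big) &\ge \Prob \big( \lambda_1^{(n)}(t) \ge h(t) \text{ for all } t \le T \big).
\end{align*}
\end{itemize}
\end{theorem}

Part (i) can fail for $N = 2$ and $n = 3$ (Remark~\ref{rem:23}). Write $\mu_\infty^{(N)}$ for the empirical measure of \eqref{BLE}. For a common initial measure, the limits in the diagram of \cite{TT} now come with inequalities:
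\[
\begin{matrix}
	\Ex \mu_t^{(N)} & \cx & \Ex \mu_t^{(MN)} & \cx & \mu_t & \\
	\big\downarrow & & \big\downarrow & & \big\downarrow & (t \to \infty)\\
	\Ex \mu_\infty^{(N)} & \cx & \Ex \mu_\infty^{(MN)} & \cx & \nu_{\alpha, c}. &
\end{matrix}
\]
In equilibrium, for fixed $N$, we also show that the ratio of $\Prob(\xi_N(\nu_{\alpha,c}) > x)$ to $\Prob(\lambda_N > x)$ tends to one as $x \to \infty$ (Theorem~\ref{thm:tail}).

The closest earlier work is due to Baslingker \cite{Bas1, Bas2}. For Hermite and Laguerre ensembles with $\beta N$ fixed, a coupling of tridiagonal models shows there that the largest eigenvalue, and the sum of the $k$ largest, increase stochastically with $N$. Expected power sums are compared too. These results need no divisibility, and they are finite versions of Pedreira's comparison of Tracy--Widom laws \cite{Pedreira}. They concern equilibrium only, and they do not address the convex order or the smallest eigenvalue. For $n = MN$, we also improve the bound on the largest eigenvalue, replacing the top point of the larger ensemble by a random average of its top $M$ points. This sharpens the corresponding inequality of Pedreira (Corollary~\ref{cor:TW}). Exact relations between different sizes are known in other situations, namely intertwinings at fixed $\beta$ \cite{Assiotis} and decimation from $\beta = 2/r$ to $\beta = 2r$ \cite{Forrester-decimation}. In the degenerate case $\beta = 0$, the vector $\xi(\mu)$ is a stratified sample from $\mu$, and stochastic comparisons for such samples are found in \cite{GRS}.

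The proof has two ingredients. First, we merge blocks of $M$ adjacent particles with Dirichlet weights. This intertwines the two generators up to an explicit error, which is a combination of the $D_{ij}$ with coefficients of one sign. Second, the dynamics preserves \eqref{D}. We combine the two by the interpolation familiar from the inequalities of Slepian and Kahane \cite{Slepian, Kahane}, in its semigroup form \cite{Herbst-Pitt}. The operators $D_{ij}$ are classical. They are the Euler--Poisson operators which annihilate Dirichlet averages \cite{Carlson}, and on symmetric functions they are products of two Dunkl operators of type A.

Sect.~2 collects what we need about the processes and about Dirichlet means. Sect.~3 proves a comparison theorem for several times and derives the results above from it. Two analytic lemmas are placed in the appendices.

\section{Beta Laguerre processes and Dirichlet means}

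\subsection{Beta Laguerre processes}

Let $\W_N = \{x \in \R^N : 0 \le x_1 \le \dots \le x_N\}$. Throughout, $a = \alpha + c$, and $|x|$ denotes the sum of the coordinates of a nonnegative vector $x$. As in \cite[Sect.~2]{TT}, the solution of \eqref{SDE} is $\lambda_i = X_i^2/2$, where $X$ is the type B radial Dunkl process of Ornstein--Uhlenbeck type with the positive multiplicities $\alpha + \theta - 1/2$ and $\theta$. We use the following known facts, valid for every starting point in $\W_N$ (see \cite{Cepa-Lepingle, Demni, Rosler-Voit} and \cite[Sect.~2]{TT}).

\begin{itemize}
\item[\textbf{P1.}] $\lambda$ is a continuous Markov process in $\W_N$ which solves \eqref{SDE} with a locally integrable drift. Almost surely, it lies in the interior of $\W_N$ for almost every $t$.
\item[\textbf{P2.}] For $t > 0$, it has a transition density which is continuous in the starting point. As $t \to \infty$, its law converges weakly to \eqref{BLE}.
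\end{itemize}

With $\phi(x,y) = (x+y)/(x-y)$, the generator has the two forms
\begin{align}
	\cL_N &= \sum_i \big( x_i \partial_i^2 + (\alpha + \theta - x_i) \partial_i \big) + 2\theta \sum_{i<k} \frac{x_i \partial_i - x_k \partial_k}{x_i - x_k} \label{L1}\\
	&= \sum_i \big( x_i \partial_i^2 + (a - x_i) \partial_i \big) + \theta \sum_{i<k} \phi(x_i, x_k) (\partial_i - \partial_k). \label{L2}
\end{align}
The sum $Z = |\lambda|$ solves $dZ = \sqrt{2Z}\, db + (Na - Z)\,dt$. The Laplace transform of this one-dimensional diffusion gives
\begin{equation}\label{exp-moment}
	\Ex_x\, e^{|\lambda(t)|/2} \le 2^{Na} e^{|x|/2}, \quad t \ge 0.
\end{equation}
The operator $\cL_N$ maps symmetric polynomials to symmetric polynomials without raising the degree. By It\^o's formula and \eqref{exp-moment}, the semigroup $P_t$ of $\lambda^{(N)}$ acts on them as the finite-dimensional exponential $e^{t\cL_N}$.

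The moment process $S_k = \bra{\mu_t^{(N)}, x^k}$ has drift
\begin{equation}\label{drift}
	k \Big( -S_k + \Big( \alpha + (k-1)\Big(1 - \frac cN\Big) \Big) S_{k-1} + c \sum_{i=0}^{k-1} S_i S_{k-1-i} \Big).
\end{equation}
Since $S_i S_j \le S_{i+j}$, induction on $k$ yields
\begin{equation}\label{moment-bound}
	\sup_{t \ge 0} \Ex S_k(t) \le C_k \big(1 + \Ex S_k(0)\big),
\end{equation}
with $C_k$ independent of $N$.

We need the following form of \cite[Theorems 3.2 and 3.6]{TT}.

\begin{itemize}
\item[\textbf{P3.}] Let the initial data be deterministic, and let the moments of $\mu_0^{(N)}$ converge to those of a measure $\mu_0$ with a finite exponential moment. Then for each $t$, in probability, $\mu_t^{(N)}$ converges to $\mu_t$ weakly and in each moment.
\end{itemize}

Here the exponential moment gives $\bra{\mu_0, x^k} \le C^k k!$, which implies the growth condition H2 of \cite{TT}. Our shift of $\alpha$ only turns the vanishing coefficient $ck^2/N$ in the proof there into the coefficient $ck(k-1)/N$ of \eqref{drift}, so that proof applies unchanged.

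\subsection{Dirichlet means}\label{subsec:Dirichlet}

Let $\Pi_1, \dots, \Pi_N$ be independent Dirichlet processes, where $\Pi_j$ has parameter measure $c\,dv$ on $I_j$. That is, $\Pi_j$ is a random probability measure on $I_j$, and its values on a partition into sets of lengths $\ell_1, \dots, \ell_r$ have the Dirichlet distribution with parameters $c\ell_1, \dots, c\ell_r$. We realize $\xi(\mu)$ as
\[
	\xi_j(\mu) = \int_{I_j} Q_\mu \, d\Pi_j, \quad j = 1, \dots, N.
\]
Then $\xi(\mu) \in \W_N$, and \eqref{MK} is the identity of Cifarelli and Regazzini \cite{CR}. When $\mu$ is random, the $\Pi_j$ are taken independent of it. Since $\Ex \Pi_j(dv) = N dv$ on $I_j$, we have
\begin{gather}
	\frac1N \sum_j \Ex f(\xi_j(\mu)) \le \bra{\mu, f} \quad \text{for convex } f, \label{Jensen}\\
	\frac1N \sum_j \Ex |\xi_j(\mu) - \xi_j(\mu')| \le \int_0^1 |Q_\mu - Q_{\mu'}|\, dv = W_1(\mu, \mu'), \label{W1}
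\end{gather}
where $W_1$ is the Wasserstein distance.

Now let $n = MN$, and let $\mu$ be the empirical measure of $y \in \W_n$. Divide the indices into blocks $B_j = \{(j-1)M + 1, \dots, jM\}$. Then
\begin{equation}\label{merge}
	\xi_j(\mu) = \sum_{i \in B_j} w_i y_i,
\end{equation}
where the vectors $(w_i)_{i \in B_j}$ are independent and have the symmetric Dirichlet distribution with parameter $\vartheta = c/n = \theta/M$. For a function $u$ of $N$ variables we put
\[
	Ku(y) = \Ex\, u(\xi_1, \dots, \xi_N),
\]
with $\xi_j$ as in \eqref{merge}. If $u$ is a polynomial, then $Ku$ is a polynomial, in general not a symmetric one.

\section{Comparison of the processes}

\subsection{Test functions}

We extend $\theta$-supermodularity to functions of $m$ configurations $x^1, \dots, x^m \in \R^N$. A superscript $r$ on an operator means that it acts on $x^r$.

\begin{definition}
The class $\cS_m$ consists of the $C^2$ functions $U(x^1, \dots, x^m)$ on $\R^{mN}$ with the following properties on $\R_{\ge 0}^{mN}$. The function is symmetric in the coordinates of each $x^r$, its derivatives of order at most two have polynomial growth, and
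\begin{equation}\label{cone}
	D_{ij}^r U \ge 0 \quad (i \ne j), \qquad \partial_i^r \partial_j^s U \ge 0 \quad (r \ne s, \text{ all } i, j).
\end{equation}
\end{definition}

So $\cS_1$ is the class of $\theta$-supermodular functions. We use two families of examples. If $f$ is convex and $C^2$, with $f''$ of polynomial growth, then
\begin{equation}\label{ex1}
	U(x) = -\sum_i f(x_i)
\end{equation}
belongs to $\cS_1$, since $D_{ij} U = \theta (f'(x_i) - f'(x_j))/(x_i - x_j)$. If $f_1, \dots, f_m \ge 0$ are functions of this kind, either all nondecreasing or all nonincreasing, then
\begin{equation}\label{ex2}
	U(x^1, \dots, x^m) = \exp \Big( -\sum_{r} \sum_i f_r(x_i^r) \Big)
\end{equation}
belongs to $\cS_m$. Indeed, $\partial_i^r \partial_j^s U = f_r'(x_i^r) f_s'(x_j^s) U$ for $r \ne s$, and
\[
	D_{ij}^r U = \Big( f_r'(x_i^r) f_r'(x_j^r) + \theta\, \frac{f_r'(x_i^r) - f_r'(x_j^r)}{x_i^r - x_j^r} \Big) U.
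\]

\subsection{An inequality of Slepian type}

All our results are derived from the next theorem.

\begin{theorem}\label{thm:Slepian}
Let $\alpha > 1/2$, $c>0$ and $n = MN$ with $M$ a positive integer. Start $\lambda^{(n)}$ from a point of $\W_n$, and start $\lambda^{(N)}$ from the law of $\xi(\mu_0^{(n)})$. Given $0 \le t_1 < \dots < t_m$, let $\xi^r = \xi(\mu_{t_r}^{(n)})$, with an independent set of Dirichlet weights for each $r$. Then
\[
	\Ex\, U\big( \lambda^{(N)}(t_1), \dots, \lambda^{(N)}(t_m) \big) \ge \Ex\, U(\xi^1, \dots, \xi^m) \quad \text{for all } U \in \cS_m.
\]
\end{theorem}

Its proof takes three lemmas. Subscripts on $u$ denote partial derivatives. The first lemma measures how far $K$ is from intertwining the generators.

\begin{lemma}\label{lem:merge}
Let $u$ be a symmetric polynomial in $N$ variables, and let $y$ be in the interior of $\W_n$. Then
\[
	(\cL_n K u - K \cL_N u)(y) = - \sum_{j > l} \Ex \big[ \kappa_{jl}\, D_{jl} u(\xi) \big],
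\]
where
\[
	\kappa_{jl} = (\xi_j - \xi_l) \Big( \sum_{i \in B_j} \sum_{k \in B_l} w_i w_k\, \phi(y_i, y_k) - \phi(\xi_j, \xi_l) \Big) \ge 0.
\]
\end{lemma}

\begin{proof}
Let $g$ be a polynomial and $i, k \in B_j$. Integrating by parts on the simplex in the direction $\partial_{w_i} - \partial_{w_k}$ gives
\begin{equation}\label{IBP1}
	\vartheta\, \Ex[(w_i - w_k) g(\xi)] = (y_i - y_k)\, \Ex[w_i w_k\, \partial_j g(\xi)].
\end{equation}
There is no boundary term, because $w_i^\vartheta w_k^\vartheta$ vanishes at both ends of each segment. Summing over $k \in B_j$, we get
\begin{equation}\label{IBP2}
	\vartheta\, \Ex[g(\xi)] = \Ex \big[ w_i \big( \theta g(\xi) - (y_i - \xi_j) \partial_j g(\xi) \big) \big].
\end{equation}
Both formulas also hold conditionally on the weights of the other blocks.

We use \eqref{L2} for both generators, with $\vartheta$ in place of $\theta$ in $\cL_n$. For $i \in B_j$, we have $\partial_i Ku = \Ex[w_i u_j]$ and $\partial_i^2 Ku = \Ex[w_i^2 u_{jj}]$.

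\underline{Terms inside a block.} By \eqref{IBP1}, the terms of $\cL_n Ku$ whose indices all lie in $B_j$ add up to
\[
	\Ex \Big[ \Big( \sum_{i} y_i w_i^2 + \sum_{i<k} (y_i + y_k) w_i w_k \Big) u_{jj} + (a - \xi_j) u_j \Big] = \Ex \big[ \xi_j u_{jj} + (a - \xi_j) u_j \big].
\]
This is the $j$th one-particle term of $K \cL_N u$.

\underline{Terms between two blocks.} Let $i \in B_j$ and $k \in B_l$ with $j > l$. Apply \eqref{IBP2} in the block $B_l$, and then in the block $B_j$:
\begin{align*}
	\vartheta\, \Ex[w_i u_j] &= \Ex \big[ w_i w_k \big( \theta u_j - (y_k - \xi_l) u_{jl} \big) \big], \\
	\vartheta\, \Ex[w_k u_l] &= \Ex \big[ w_i w_k \big( \theta u_l - (y_i - \xi_j) u_{jl} \big) \big].
\end{align*}
Subtracting, we obtain
\[
	\vartheta (\partial_i - \partial_k) Ku = \Ex \big[ w_i w_k \big( (y_i - y_k) u_{jl} - (\xi_j - \xi_l) D_{jl} u \big) \big].
\]
Multiply by $\phi(y_i, y_k)$ and sum over $i \in B_j$, $k \in B_l$. The contribution of these two blocks to $\cL_n Ku$ is
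\[
	\Ex \Big[ (\xi_j + \xi_l) u_{jl} - (\xi_j - \xi_l) \sum_{i,k} w_i w_k\, \phi(y_i, y_k)\, D_{jl} u \Big].
\]
The corresponding term of $K \cL_N u$ is $\Ex[(\xi_j + \xi_l)(u_{jl} - D_{jl} u)]$. The difference is $-\Ex[\kappa_{jl} D_{jl} u]$.

\underline{The sign.} On $\{x > x' \ge 0\}$, the function
\[
	\phi(x,x') = 1 + \frac{2x'}{x-x'} = -1 + \frac{2x}{x-x'}
\]
is convex in each variable separately. All points of the block $B_j$ lie above all points of $B_l$. Two applications of Jensen's inequality give $\kappa_{jl} \ge 0$.
\end{proof}

Next we move $D_{12}$ through the generator. Let $s_{ik}$ exchange the coordinates $x_i$ and $x_k$, and put
\[
	d_{ik} = x_i - x_k, \qquad r_{ik} = \frac{2\theta x_k}{d_{ik}^2}, \qquad Jg = \sum_{i<k} r_{ik} (g \circ s_{ik} - g).
\]
Exchange terms of this kind appear in the theory of nonsymmetric Laguerre polynomials \cite{Baker-Forrester}. What matters for us is that $r_{ik} \ge 0$.

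\begin{lemma}\label{lem:commute}
For every symmetric polynomial $u$,
\begin{align}
	\partial_1 \cL_N u &= (\cL_N + J + \partial_1 - 1)\, \partial_1 u, \label{comm1}\\
	D_{12} \cL_N u &= (\cL_N + J + \partial_1 + \partial_2 - 2)\, D_{12} u \qquad (N \ge 2). \label{comm2}
\end{align}
\end{lemma}

\begin{proof}
Write $\cL = \cL_N$, and work at points with distinct coordinates. Differentiating \eqref{L2}, we get for any smooth $g$,
\begin{equation}\label{dL}
	\partial_i \cL g = (\cL + \partial_i - 1) \partial_i g + \sum_{k \ne i} r_{ik} (\partial_k g - \partial_i g).
\end{equation}
Since $u_1 \circ s_{1k} = u_k$, and $u_1$ is invariant under the other transpositions, \eqref{comm1} follows.

For \eqref{comm2}, put $d = d_{12}$, $p = u_{12}$, $q_{ik} = (u_i - u_k)/d_{ik}$ and $q = q_{12}$, so that $D_{12} u = p - \theta q$. Put also
\[
	G = \cL + \partial_1 + \partial_2 - 2, \qquad R = \frac2d (x_1 \partial_1 q - x_2 \partial_2 q).
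\]
Differentiating $u_1 - u_2 = dq$ gives
\begin{equation}\label{u11}
	u_{11} - p = q + d\, \partial_1 q, \qquad u_{22} - p = q - d\, \partial_2 q.
\end{equation}

\underline{The mixed derivative.} Apply \eqref{dL} twice, and use $\partial_2 r_{12} = (r_{12} + r_{21})/d$. This gives
\[
	\partial_2 \partial_1 \cL u = Gp + \sum_{k \ne 2} r_{2k} (u_{1k} - p) + \sum_{k \ne 1} r_{1k} (u_{2k} - p) - (r_{12} + r_{21}) q.
\]
The terms with $k \ge 3$ add up to $Jp$. By \eqref{u11}, the other terms after $Gp$ add up to $d (r_{21} \partial_1 q - r_{12} \partial_2 q) = \theta R$. Hence
\begin{equation}\label{p-eq}
	\partial_1 \partial_2 \cL u = (G + J) p + \theta R.
\end{equation}

\underline{The difference quotient.} By \eqref{dL} and \eqref{u11},
\begin{align*}
	(\partial_1 - \partial_2) \cL u &= (\cL - 1)(dq) + d (\partial_1 + \partial_2) q - (r_{12} + r_{21})\, dq \\
	&\quad - 2\theta \sum_{k \ge 3} x_k \Big( \frac{q_{1k}}{d_{1k}} - \frac{q_{2k}}{d_{2k}} \Big).
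\end{align*}
The product rule gives $\cL(dq) = d\, \cL q + dR + q\, \cL d$, where
\[
	\cL d = d \Big( -1 + r_{12} + r_{21} - 2\theta \sum_{k \ge 3} \frac{x_k}{d_{1k} d_{2k}} \Big).
\]
Therefore
\[
	\frac{(\partial_1 - \partial_2) \cL u}{d} = Gq + R - 2\theta \sum_{k \ge 3} x_k \Big[ \frac{q}{d_{1k} d_{2k}} + \frac{q_{1k}}{d\, d_{1k}} - \frac{q_{2k}}{d\, d_{2k}} \Big].
\]
From $dq = d_{1k} q_{1k} - d_{2k} q_{2k}$ and $d = d_{1k} - d_{2k}$, the square bracket equals
\[
	\frac{(d_{1k} + d_{2k})(q_{1k} - q_{2k})}{d\, d_{1k} d_{2k}} = \frac{q - q_{2k}}{d_{1k}^2} + \frac{q - q_{1k}}{d_{2k}^2}.
\]
As $q \circ s_{1k} = q_{2k}$ and $q \circ s_{2k} = q_{1k}$ for $k \ge 3$, and the other transpositions fix $q$, we arrive at
\begin{equation}\label{q-eq}
	\frac{(\partial_1 - \partial_2) \cL u}{d} = (G + J) q + R.
\end{equation}
Subtract $\theta$ times \eqref{q-eq} from \eqref{p-eq}. The term $R$ cancels, and \eqref{comm2} remains.
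\end{proof}

\begin{lemma}\label{lem:preserve}
Let $u$ be a symmetric polynomial and $t \ge 0$. Each of the three properties
\[
	u \ge 0, \qquad \partial_i u \ge 0 \text{ for all } i, \qquad D_{ij} u \ge 0 \text{ for all } i \ne j,
\]
understood on $\R_{\ge 0}^N$, passes from $u$ to $P_t u$.
\end{lemma}

\begin{proof}
The first is clear. By Lemma~\ref{lem:commute}, the polynomials $\partial_1 P_t u$ and $D_{12} P_t u$ solve linear differential equations in a finite-dimensional space of polynomials. Thus
\[
	\partial_1 P_t u = e^{-t} e^{t(\cL_N + J + \partial_1)} \partial_1 u, \qquad D_{12} P_t u = e^{-2t} e^{t(\cL_N + J + \partial_1 + \partial_2)} D_{12} u.
\]
By \eqref{L1}, both operators in the exponents are of the form treated in Lemma~\ref{lem:A}. Their exponentials therefore preserve nonnegativity. The other indices follow by symmetry.
\end{proof}

\begin{proof}[Proof of Theorem~\rm\ref{thm:Slepian}]
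We have $|\xi^r| \le |\lambda^{(n)}(t_r)|$, and $\lambda^{(N)}(0)$ is bounded. By \eqref{exp-moment} and H\"older's inequality, the two random vectors in the theorem have a finite exponential moment. By Lemma~\ref{lem:B}, we may then assume that $U = u$ is a polynomial. We use induction on $m$.

\underline{The case $m = 1$.} Let $F(s, y) = K P_{t-s} u(y)$ for $0 \le s \le t$. This is a polynomial in $y$ of bounded degree, with coefficients smooth in $s$. By Lemmas~\ref{lem:merge} and \ref{lem:preserve},
\[
	(\partial_s + \cL_n) F = (\cL_n K - K \cL_N) P_{t-s} u \le 0
\]
in the interior of $\W_n$. By \textbf{P1} and It\^o's formula, $F(s, \lambda^{(n)}(s))$ is the sum of a nonincreasing process and a stochastic integral. The latter is a martingale by \eqref{exp-moment}. Taking expectations gives
\begin{equation}\label{one-time}
	\Ex_y \big[ Ku(\lambda^{(n)}(t)) \big] \le K P_t u(y), \quad y \in \W_n,
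\end{equation}
which is the claim.

\underline{The case $m \ge 2$.} Let $\tilde u$ be obtained by applying $P_{t_m - t_{m-1}}$ to the last argument of $u$. Then $\tilde u \in \cS_m$. To see this, apply Lemma~\ref{lem:preserve} in the variable $x^m$. Its first property handles the conditions in \eqref{cone} with no derivative in $x^m$. Its second property, applied to $\partial_i^r u$, handles $\partial_i^r \partial_j^m$. Its third property handles $D_{ij}^m$.

Put $\hat u(x^1, \dots, x^{m-1}) = \tilde u(x^1, \dots, x^{m-1}, x^{m-1})$. By the chain rule,
\[
	D_{ij}^{m-1} \hat u = \big( D_{ij}^{m-1} + D_{ij}^m + \partial_i^{m-1} \partial_j^m + \partial_j^{m-1} \partial_i^m \big) \tilde u \ge 0,
\]
and the other conditions in \eqref{cone} are immediate. So $\hat u \in \cS_{m-1}$. Let $\xi'$ be formed from $\mu_{t_{m-1}}^{(n)}$ with a new independent set of weights. We claim that
\begin{align*}
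	\Ex\, u\big( \lambda^{(N)}(t_1), \dots, \lambda^{(N)}(t_m) \big) &= \Ex\, \hat u\big( \lambda^{(N)}(t_1), \dots, \lambda^{(N)}(t_{m-1}) \big) \\
	&\ge \Ex\, \tilde u(\xi^1, \dots, \xi^{m-1}, \xi^{m-1}) \\
	&\ge \Ex\, \tilde u(\xi^1, \dots, \xi^{m-1}, \xi') \\
	&\ge \Ex\, u(\xi^1, \dots, \xi^{m-1}, \xi^m).
\end{align*}
The equality is the Markov property, and the first inequality is the induction hypothesis.

For the second inequality, condition on $\lambda^{(n)}$ and on $\xi^1, \dots, \xi^{m-2}$. The coordinates of $\xi^{m-1}$ and $\xi'$ are then independent, so we can replace those of the last argument one at a time. Each step uses the fact that, for i.i.d.\ $Y, Y'$ and a function $h$ with $\partial_1 \partial_2 h \ge 0$,
\[
	2\, \Ex[h(Y,Y) - h(Y,Y')] = \Ex[h(Y,Y) + h(Y',Y') - h(Y,Y') - h(Y',Y)] \ge 0.
\]

For the third inequality, condition on $\lambda^{(n)}$ up to time $t_{m-1}$ and on $\xi^1, \dots, \xi^{m-1}$. Then apply \eqref{one-time} to the polynomial $u(\xi^1, \dots, \xi^{m-1}, \cdot) \in \cS_1$, with $y = \lambda^{(n)}(t_{m-1})$ and $t = t_m - t_{m-1}$.
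\end{proof}

\subsection{Monotonicity and the high temperature limit}

\begin{proof}[Proof of Theorem~\rm\ref{thm:finite}]
Since $\mu_0^{(n)} = \mu_0^{(N)}$, we have $\xi(\mu_0^{(n)}) = \lambda^{(N)}(0)$, and Theorem~\ref{thm:Slepian} applies. With \eqref{ex1} and \eqref{Jensen}, it gives
\[
	\Ex \bra{\mu_t^{(N)}, f} \le \frac1N \sum_j \Ex f\big(\xi_j(\mu_t^{(n)})\big) \le \Ex \bra{\mu_t^{(n)}, f}.
\]
This covers $f(x) = \pm x$ and, by uniform approximation, $f(x) = (x - b)_+$ for each $b$. These functions generate the convex order, so (i) holds.

For (ii), take $f_r(x) = A (x - h(t_r))_+^3$ in \eqref{ex2}, and let $A \to \infty$. Since $\xi_N^r \le \lambda_n^{(n)}(t_r)$, we obtain
\begin{align*}
	\Prob \big( \lambda_N^{(N)}(t_r) \le h(t_r) \text{ for all } r \big) &\ge \Prob \big( \xi_N^r \le h(t_r) \text{ for all } r \big) \\
	&\ge \Prob \big( \lambda_n^{(n)}(t_r) \le h(t_r) \text{ for all } r \big).
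\end{align*}
Let the set of times increase to a dense subset of $[0,T]$, and use the continuity of the paths. For the smallest particle, take $f_r(x) = A (h(t_r) - x)_+^3$ instead.
\end{proof}

\begin{proof}[Proof of Theorem~\rm\ref{thm:limit}]
For $n = MN$, start $\lambda^{(n)}$ from $y_i = n \int_{(i-1)/n}^{i/n} Q_{\mu_0}(v)\, dv$. As $M \to \infty$, the quantile function of $\mu_0^{(n)}$ converges to $Q_{\mu_0}$ in $L^k(0,1)$ for every finite $k$. So \textbf{P3} applies, and $W_1(\mu_s^{(n)}, \mu_s) \to 0$ in probability for $s \in \{0, t\}$. By \eqref{W1}, $\xi(\mu_s^{(n)}) \to \xi(\mu_s)$ in probability. By \eqref{Jensen} and \eqref{moment-bound}, each moment of $\xi(\mu_s^{(n)})$ is bounded in $n$.

Theorem~\ref{thm:Slepian} with $m = 1$ reads
\[
	\Ex\, (P_t U)\big(\xi(\mu_0^{(n)})\big) \ge \Ex\, U\big(\xi(\mu_t^{(n)})\big).
\]
The function $P_t U$ is continuous and has polynomial growth, by \textbf{P2} and \eqref{moment-bound}. We may therefore let $M \to \infty$ on both sides, which gives \eqref{main}. The inequalities \eqref{three} follow by choosing $U$ as in the preceding proof.
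\end{proof}

\begin{corollary}\label{cor:distance}
Let $\alpha > 1/2$ and $c>0$, let the initial data be deterministic, and take $\mu_0 = \mu_0^{(N)}$. Then for every $t \ge 0$,
\[
	\sup_{f \in C^2,\, |f''| \le 1} \big| \bra{\mu_t, f} - \Ex \bra{\mu_t^{(N)}, f} \big| = \frac cN \int_0^t e^{-2(t-s)} m_1(s)\, ds \le \frac{c\, (a \vee m_1(0))}{2N},
\]
where $m_1(s) = a + (m_1(0) - a) e^{-s}$.
\end{corollary}

\begin{proof}
Both functions $x^2/2 \pm f$ are convex. By \eqref{three}, the supremum is thus attained at $f = x^2/2$. Comparing \eqref{drift} with \eqref{ODE}, we see that $\Ex S_1 = m_1$, and that $\delta = m_2 - \Ex S_2$ solves $\delta' = -2\delta + 2c\, m_1/N$ with $\delta(0) = 0$. The supremum is $\delta(t)/2$.
\end{proof}

\subsection{Beta Laguerre ensembles}

In this subsection, $\lambda = \lambda^{(N)}$ has the law \eqref{BLE}, with $\alpha > 1/2$ and $c > 0$ as before. The moments of $\nu = \nu_{\alpha, c}$ form the constant solution of \eqref{ODE} \cite[Subsect.~3.4]{TT}. They satisfy $m_k \le (\alpha + k - 1 + ck) m_{k-1}$, so $\nu$ has a finite exponential moment. Let $t \to \infty$ in Theorem~\ref{thm:limit} with $\mu_0 = \nu$, and in Theorem~\ref{thm:Slepian} with $m = 1$. By \textbf{P2} and \eqref{moment-bound}, we get for all $U \in \cS_1$,
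\begin{equation}\label{static}
	\Ex\, U(\lambda) \ge \Ex\, U(\xi(\nu)), \qquad \Ex\, U(\lambda) \ge \Ex\, U\big(\xi(\mu_\infty^{(MN)})\big).
\end{equation}
This gives the lower row of the diagram in the introduction, as well as
\begin{equation}\label{static-extreme}
	\xi_1(\nu) \st \lambda_1, \qquad \lambda_N \st \xi_N(\nu), \qquad \lambda_N \st \xi_N(\mu_\infty^{(MN)}).
\end{equation}
The middle bound loses nothing far in the tail.

\begin{theorem}\label{thm:tail}
Fix $\alpha > 1/2$, $c > 0$ and $N \ge 1$. As $x \to \infty$,
\[
	\Prob(\xi_N(\nu_{\alpha,c}) > x) \sim \Prob(\lambda_N > x) \sim \frac{\Gamma(\theta)}{\Gamma(c) \Gamma(\alpha + c)}\, x^{\alpha + 2c - \theta - 1} e^{-x}.
\]
\end{theorem}

\begin{proof}
Put $\gamma = a + c - \theta - 1$ and $C_* = \Gamma(\theta)/(\Gamma(c)\Gamma(a))$, and write $\xi_j = \xi_j(\nu)$. We show that the high moments of $\lambda_N$ and $\xi_N$ agree closely, and then use \eqref{static-extreme}.

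\underline{The largest eigenvalue.} This step is a standard computation. For $r \le N$, let $Z_r$ be the integral over $\R_{\ge 0}^r$ of the expression \eqref{BLE} in $r$ variables, with the exponents unchanged. The Laguerre form of Selberg's integral \cite{Forrester-book} is
\[
	Z_r = \prod_{j=1}^r \frac{\Gamma(\alpha + j\theta) \Gamma(1 + j\theta)}{\Gamma(1 + \theta)},
\]
so $N Z_{N-1}/Z_N = C_*$. The density of $\lambda_N$ is therefore
\[
	C_* x^\gamma e^{-x}\, \Ex \prod_{i=1}^{N-1} (1 - \eta_i/x)_+^\beta,
\]
where $\eta$ follows the ensemble with $N-1$ points and these exponents. The product lies between $1 - (1 \vee \beta)|\eta|/x$ and $1$. Hence
\begin{equation}\label{lambda-tail}
	\Prob(\lambda_N > x) \sim C_* x^\gamma e^{-x}, \qquad \Ex \lambda_N^k = C_* \Gamma(k + \gamma + 1) (1 + O(1/k)).
\end{equation}

\underline{The Dirichlet mean.} In terms of moments, \eqref{MK} is the identity of formal power series \cite[Theorem~III.3]{NTT-MK}
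\[
	H_j(z) := \sum_{k \ge 0} \frac{(\theta)_k}{k!}\, \Ex[\xi_j^k]\, z^k = \exp \Big( c \sum_{k \ge 1} \frac{z^k}k \int_{I_j} Q_\nu(v)^k dv \Big),
\]
where $(\theta)_k$ is the rising factorial. The Markov--Krein transform of $\nu$ with parameter $c$ is the gamma distribution with shape $a$ \cite[Theorem~I.1]{NTT-MK}. In the same terms, this says that
\[
	H_1(z) \cdots H_N(z) = \exp \Big( c \sum_{k \ge 1} \frac{z^k}k \bra{\nu, x^k} \Big) = \sum_{k \ge 0} h_k z^k, \qquad h_k = \frac{(c)_k (a)_k}{k!}.
\]
Since $Q_\nu$ is bounded on $(0, 1 - 1/N)$, the series $1/(H_1 \cdots H_{N-1}) = \sum_l g_l z^l$ has a positive radius of convergence. Thus $g_0 = 1$ and $|g_l| \le C^l$. We also have $h_{k-1}/h_k \le C/k$, and so $h_{k-l}/h_k \le C^l/(k\,(l-1)!)$ for $1 \le l \le k$. The $k$th coefficient of $H_N$ is then $\sum_{l=0}^k g_l h_{k-l} = h_k (1 + O(1/k))$. It follows that
\begin{equation}\label{xi-moment}
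	\Ex \xi_N^k = \frac{(c)_k (a)_k}{(\theta)_k} (1 + O(1/k)) = C_* \Gamma(k + \gamma + 1) (1 + O(1/k)).
\end{equation}

\underline{From moments to tails.} Let $F(x) = \Prob(\lambda_N > x)$ and $G(x) = \Prob(\xi_N > x)$. By \eqref{static-extreme}, $G \ge F$. By \eqref{lambda-tail}, \eqref{xi-moment} and Stirling's formula,
\begin{equation}\label{gap}
	\int_0^\infty k y^{k-1} (G(y) - F(y))\, dy = O\big( k^{k + \gamma - 1/2} e^{-k} \big).
\end{equation}
Suppose that for some $\delta \in (0,1)$, there are arbitrarily large $x$ with $G(x) \ge (1 + 3\delta) F(x)$. Since $e^\delta < 1 + 2\delta$, we have $F(x - \delta) \le (1 + 2\delta) F(x)$ for large $x$. By monotonicity, $G - F \ge \delta F(x)$ on $[x - \delta, x]$ for such $x$. With $k = \lfloor x \rfloor$, the integral in \eqref{gap} is then at least
\[
	\delta^2 k (k-1)^{k-1} F(x) \ge C^{-1} \delta^2 k^{k + \gamma} e^{-k}.
\]
This contradicts \eqref{gap}. Hence $G(x)/F(x) \to 1$.
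\end{proof}

The last bound in \eqref{static-extreme} survives the soft edge limit. Let $\TW_\beta^{(1)} > \TW_\beta^{(2)} > \cdots$ be the points of the Airy$_\beta$ process \cite{RRV}, so that $\TW_\beta^{(1)}$ has the Tracy--Widom law.

\begin{corollary}\label{cor:TW}
Let $\beta > 0$ and let $M$ be a positive integer. Let $(w_1, \dots, w_M)$ have the symmetric Dirichlet distribution with parameter $\beta/(2M)$, independently of the Airy$_{\beta/M}$ process. Then
\[
	M^{2/3}\, \TW_\beta^{(1)} \st \sum_{i=1}^M w_i\, \TW_{\beta/M}^{(i)}.
\]
\end{corollary}

Bounding the right side by $\TW_{\beta/M}^{(1)}$ recovers, for integer ratios, the inequality with exponent $2/3$ in \cite{Pedreira}.

\begin{proof}
Fix $\alpha = 1$, put $c = \beta N/2$, and let $N \to \infty$. Set $E = (\sqrt a + \sqrt c)^2$ and $\sigma = E^{2/3} (ac)^{-1/6}$. In our normalization, \cite[Theorem~1.4]{RRV} states that
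\[
	\big( \lambda^{(N)}_{N+1-i} - E \big)/\sigma \longrightarrow (\beta/2)^{2/3}\, \TW_\beta^{(i)}
\]
in law, jointly for finitely many $i$. The same holds for $\lambda^{(MN)}$, with the same $E$ and $\sigma$, and with $\beta/M$ in place of $\beta$. Pass to the limit in the last inequality of \eqref{static-extreme}, using \eqref{merge}.
\end{proof}

\begin{remark}\label{rem:23}
The convex order can fail without divisibility. In \eqref{BLE}, put $z_i = (\lambda_i - \alpha)/\sqrt{\alpha c}$. As $\alpha \to \infty$, the law of $z$ converges to the one with density proportional to $\prod_{i<j} |z_i - z_j|^{2c/N} \prod_i e^{-c z_i^2/2}$. As $c \to \infty$, this law concentrates at its unique ordered maximizer, which solves $z_i = \frac2N \sum_{j \ne i} (z_i - z_j)^{-1}$. The maximizer is $(-1/\sqrt2, 1/\sqrt2)$ for $N = 2$, and $(-1, 0, 1)$ for $N = 3$. By \eqref{drift},
\[
	\frac1N \sum_i \Ex z_i^2 = \frac{a(1 + c - c/N) + c^2}{\alpha c},
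\]
which stays bounded in this iterated limit. So $N^{-1} \sum_i \Ex|z_i|$ tends to $1/\sqrt2$ for $N = 2$, and to the smaller value $2/3$ for $N = 3$. For suitable $\alpha$ and $c$, the convex function $|x - \alpha|$ thus violates $\Ex \mu_\infty^{(2)} \cx \Ex \mu_\infty^{(3)}$. The same then happens at large $t$ for the processes started from $\delta_0$.
\end{remark}

\appendix

\section{A minimum principle on polynomials}

The argument below adapts the maximum principle for Dunkl Laplacians in \cite{Rosler}. For $i < k$, let
\begin{equation}\label{A1}
	A_{ik} g = \frac{x_i \partial_i g - x_k \partial_k g}{x_i - x_k} + \frac{x_k (g \circ s_{ik} - g)}{(x_i - x_k)^2}.
\end{equation}

\begin{lemma}\label{lem:A}
Let $\theta, \gamma_1, \dots, \gamma_N \ge 0$, and let
\[
	A = \sum_i \big( x_i \partial_i^2 + (\gamma_i - x_i) \partial_i \big) + 2\theta \sum_{i<k} A_{ik}.
\]
Then $A$ maps polynomials to polynomials without raising the degree. If a polynomial $g$ is nonnegative on $\R_{\ge 0}^N$, then so is $e^{tA} g$ for every $t \ge 0$.
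\end{lemma}

\begin{proof}
Taylor's formula along the segment from $x$ to $s_{ik} x$ turns \eqref{A1} into
\begin{equation}\label{A2}
	A_{ik} g(x) = \partial_i g(x) + x_k \int_0^1 (1 - v) \big( (\partial_i - \partial_k)^2 g \big) \big( (1-v) x + v s_{ik} x \big)\, dv.
\end{equation}
This proves the first assertion.

Suppose that a polynomial $h$ attains its minimum over $\R_{\ge 0}^N$ at $x$. At that point, $\partial_i h \ge 0$ and $x_i \partial_i h = 0$ for all $i$, and the Hessian is nonnegative definite in the coordinates with $x_i > 0$. So each one-particle term of $Ah(x)$ is nonnegative. If $x_i \ne x_k$, then $A_{ik} h(x) \ge 0$ by \eqref{A1}. If $x_i = x_k$, then \eqref{A2} gives $A_{ik} h(x) = \partial_i h + \frac12 x_k (\partial_i - \partial_k)^2 h \ge 0$. Hence $Ah(x) \ge 0$.

Let $V = (1 + |x|)^{1 + \deg g}$. Since $\deg AV \le \deg V$, there is a constant $C$ with $AV < CV$ on $\R_{\ge 0}^N$. For $\varepsilon > 0$, put $h_t = e^{tA} g + \varepsilon e^{Ct} V$, so that $\partial_t h_t > A h_t$. We have $h_0 > 0$, and for $t$ in a bounded interval, $h_t$ is positive outside a fixed compact set. If $h_t$ had a zero, there would be a first time $t_0 > 0$ with a zero $x_0$. At that point $\partial_t h \le 0 \le Ah$, which is impossible. So $h_t > 0$, and we let $\varepsilon \to 0$.
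\end{proof}

\section{Approximation by polynomials}

\begin{lemma}\label{lem:B}
Let $U \in \cS_m$ and $\varepsilon, \delta > 0$. There is a polynomial $u \in \cS_m$ such that $|U(x) - u(x)| \le \delta e^{\varepsilon |x|}$ on $\R_{\ge 0}^{mN}$.
\end{lemma}

\begin{proof}
Consider the restrictions to the orthant of the $C^2$ functions whose derivatives of order at most two have polynomial growth there. Give this space the norm
\[
	\|V\| = \max_{|\gamma| \le 2}\, \sup_{x \in \R_{\ge 0}^{mN}} e^{-\varepsilon |x|} |\partial^\gamma V(x)|.
\]
We first check that polynomials are dense. By the Hahn--Banach and Riesz theorems, a continuous linear functional has the form $\ell(V) = \sum_{|\gamma| \le 2} \int e^{-\varepsilon |x|} \partial^\gamma V\, d\rho_\gamma$, with finite signed measures $\rho_\gamma$. This formula defines a holomorphic function $z \mapsto \ell(e^{z \cdot x})$ on the set where ${\rm Re}\, z_i < \varepsilon$ for all $i$. If $\ell$ vanishes on polynomials, then the Taylor series of this function at $0$ is zero, and so the function vanishes for all imaginary $z$. By Fourier inversion, $\ell$ vanishes on $C_c^\infty(\R^{mN})$. That space is dense, by truncation and mollification. Hence $\ell = 0$.

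Given $\eta > 0$, choose a polynomial $p$ with $\|U - p\| \le \eta$. By averaging over permutations, we may take $p$ symmetric in each $x^r$. For a symmetric function $V$,
\[
	\frac{\partial_i V - \partial_j V}{x_i - x_j} = \int_0^1 (\partial_i^2 V - \partial_i \partial_j V) \big( (1-v) x + v s_{ij} x \big)\, dv,
\]
and $|x|$ is constant on this segment. So each operator in \eqref{cone}, applied to $p$, gives a polynomial which is at least $-\eta' e^{\varepsilon |x|}$, where $\eta' = (1 + 2\theta)\eta$.

Let $e_k(s) = \sum_{l=0}^k s^l/l!$, and put
\[
	u = p + 2\eta' \varepsilon^{-2} e_{k+2}(\varepsilon |x|).
\]
Each operator in \eqref{cone} sends the added term to $2\eta' e_k(\varepsilon |x|)$, which increases with $k$. For $k > \deg p$, the inequalities \eqref{cone} therefore hold for $u$ outside a compact set which does not depend on $k$. On that set, $e_k(\varepsilon|x|) \to e^{\varepsilon |x|}$ uniformly, so they hold there too once $k$ is large. Thus $u \in \cS_m$ and $|U - u| \le (\eta + 2\eta' \varepsilon^{-2}) e^{\varepsilon |x|}$. It remains to take $\eta$ small.
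\end{proof}

\end{document}
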